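\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\acov}{acov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of asymptotic normality for\\
Shapley values of variance explained,\\
under finite fourth moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

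\begin{document}

\maketitle

\begin{abstract}
The Shapley decomposition divides the coefficient of determination, $R^2$, of a linear regression among its covariates.
Fryer, Str\"umke and Nguyen proved that the resulting shares are jointly asymptotically normal, for independent and identically distributed elliptical data of fixed dimension, with finite fourth moments and a nonsingular covariance matrix.
Their argument takes a limit theorem for correlation matrices through three applications of the delta method.
We give a direct proof, in which no function is differentiated.
Pythagoras' theorem reduces the error of each $R^2$ to a sample mean, so that normality follows from the central limit theorem, even without ellipticity.
For elliptical and pseudo-elliptical data, one fourth moment identity then gives the asymptotic covariance of any two $R^2$ coefficients in a single line.
We verify that this expression equals the determinantal expression of the original theorem.
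\end{abstract}

% ---------------------------------------------------------
\section{Introduction}
% ---------------------------------------------------------
Multiple linear regression relates a response $Y$ to covariates $X_1,\dots,X_d$.
We collect these in the vector $\bm{Z}^\top=(Z_0,Z_1,\dots,Z_d)=(Y,X_1,\dots,X_d)$, and suppose that the data $\cZ_n=\{\bm{Z}_i\}_{i=1}^n$ are independent and identically distributed (IID) copies of $\bm{Z}$.
The dimension $d$ is fixed, and $[d]=\{1,\dots,d\}$.

For $\cS\subseteq[d]$, let $Q_\cS$ be the residual sum of squares from the least squares fit of the response on an intercept and the covariates in $\cS$.
The coefficient of determination of this fit is
\begin{equation}\label{eq:R2}
R^2_\cS(\cZ_n)=1-\frac{Q_\cS}{Q_\emptyset}
=1-\frac{|\mathbf{C}_n(\{0\}\cup\cS)|}{|\mathbf{C}_n(\cS)|},
\end{equation}
where $\mathbf{C}_n(\cU)$ is the sample correlation matrix of the variables in $\cU$, and an empty determinant is $1$.
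The two forms agree because adjoining a vector to a list multiplies the Gram determinant by the squared distance from that vector to the span of the list.

To divide $R^2_{[d]}(\cZ_n)$ among the covariates, one may regard $\cS\mapsto R^2_\cS(\cZ_n)$ as a cooperative game and take its value in the sense of \cite{Shapley}; see \cite{LC} and \cite{HS} for the case in favor of this choice.
Put $\cS_j=[d]\setminus\{j\}$ and $\omega(\cS)=|\cS|!\,(d-|\cS|-1)!/d!$.
The share of covariate $j$ is then
\begin{equation}\label{eq:shapley}
V_j(\cZ_n)=\sum_{\cS\subseteq\cS_j}\omega(\cS)\left[R^2_{\{j\}\cup\cS}(\cZ_n)-R^2_\cS(\cZ_n)\right].
\end{equation}

Fryer, Str\"umke and Nguyen \cite[Thm.~1]{FSN} found the joint normal limit of these shares, for elliptical data with finite kurtosis and a nonsingular covariance matrix.
They also remarked that pseudo-elliptical data \cite{YB} may be allowed.
Their proof quotes the limiting distribution of the sample correlations from \cite{SB}.
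It then uses the delta method to pass to determinants and to ratios of determinants, in the manner of Hedges and Olkin (cf.\ \cite{HO}), and lastly to the sums \eqref{eq:shapley}.

There are known ways around the determinants.
Steiger and Browne \cite{SB} showed that the estimated weights of an optimal linear composite may be treated as fixed in large samples, and Alf and Graf \cite{AG} used composites to simplify the comparison of two $R^2$ coefficients.
That route still relies on the limit theorem for correlations.
Williamson and coauthors \cite{WGSC} developed the same principle for general measures of predictiveness, including $R^2$, and \cite{WF} applied it to Shapley values.
Those results require the verification of differentiability, rate and empirical process conditions.
For a single least squares $R^2$, \cite{DGT} worked with population residuals, following \cite{White}, and applied the delta method to $2d$ regression coefficients, under less than fourth moments.

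Our proof also rests on the principle that the fitted weights may be replaced by their population values.
For residual sums of squares, the error of this replacement is given exactly by Pythagoras' theorem.
We therefore need no limiting distribution for correlations, determinants or regression coefficients.
The only probabilistic tools are the law of large numbers, the central limit theorem (CLT), and the Slutsky and continuous mapping theorems.

Section~\ref{sec:main} contains the whole proof, which consists of two short lemmas and their combination.
In Section~\ref{sec:forms}, we check our covariance against the formula printed in \cite{FSN} and record a matrix form of it.
Section~\ref{sec:discussion} compares the argument with its predecessors.

% ---------------------------------------------------------
\section{Main results}\label{sec:main}
% ---------------------------------------------------------
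\subsection{The fourth moments}
% ---------------------------------------------------------
Throughout, $\bm{Z}$ has mean $\bm{\mu}$, finite fourth moments and a nonsingular covariance matrix $\bm{\Sigma}$.
These are exactly the conditions under which the kurtosis coefficient of \cite{Mardia},
\[
\kappa=\frac{\E\left[\left\{(\bm{Z}-\bm{\mu})^\top\bm{\Sigma}^{-1}(\bm{Z}-\bm{\mu})\right\}^2\right]}{(d+1)(d+3)},
\]
is defined and finite, so they are also in force in \cite{FSN}.

The vector $\bm{Z}$ is \emph{elliptical} if the characteristic function of $\bm{Z}-\bm{\mu}$ has the form $\bm{t}\mapsto\varphi(\bm{t}^\top\bm{\Sigma}\bm{t})$ (cf.\ \cite[Ch.~2]{FKN}).
Following \cite{YB}, we call it \emph{pseudo-elliptical} if $\bm{Z}-\bm{\mu}$ is distributed as $\tau\mathbf{L}\bm{W}$, where $\mathbf{L}$ is a constant matrix and $\tau,W_1,\dots,W_m$ are independent scalars with
\[
\E\tau^2=1,\quad \E\tau^4<\infty,\quad \E W_l=0,\quad \E W_l^2=1,\quad \E W_l^4=3.
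\]

Shifting and rescaling the coordinates of $\bm{Z}$ preserves both classes, as well as $\kappa$ and the statistics \eqref{eq:R2}.
From here on, we therefore take every coordinate to have mean $0$ and variance $1$, so that $\bm{\Sigma}$ is the correlation matrix $\bR=(\rho_{gh})$.
A \emph{linear form} is a random variable $A=\bm{a}^\top\bm{Z}$ with $\bm{a}$ constant, and we write $\ip{A}{B}=\E[AB]$.

The first lemma is the familiar elliptical version of the formula of \cite{Isserlis} (cf.\ \cite{Muirhead} and \cite{YB}).

\begin{lem}\label{lem:moments}
If $\bm{Z}$ is elliptical or pseudo-elliptical, then all linear forms satisfy
\begin{equation}\label{eq:four}
\begin{split}
\E[A_1A_2A_3A_4]=\kappa\big[&\ip{A_1}{A_2}\ip{A_3}{A_4}+\ip{A_1}{A_3}\ip{A_2}{A_4}\\
&+\ip{A_1}{A_4}\ip{A_2}{A_3}\big].
\end{split}
\end{equation}
\end{lem}

\begin{proof}
There is a constant $\gamma$ such that $\E A^4=3\gamma\ip{A}{A}^2$ for every linear form $A$.
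In the elliptical case, this holds because all linear forms of variance $1$ have the same characteristic function, $t\mapsto\varphi(t^2)$.
In the pseudo-elliptical case, $A$ is distributed as $\tau\sum_l c_lW_l$, and expanding gives $\E A^4=3\,\E[\tau^4](\sum_l c_l^2)^2$, where $\sum_l c_l^2=\ip{A}{A}$.

Take $A=t_1A_1+\dots+t_4A_4$ and compare the coefficients of $t_1t_2t_3t_4$.
This gives \eqref{eq:four} with $\gamma$ in place of $\kappa$.
Applying it to the orthonormal coordinates $B_0,\dots,B_d$ of $\bR^{-1/2}\bm{Z}$, we get
\[
(d+1)(d+3)\,\kappa=\sum_{g,h}\E[B_g^2B_h^2]=\gamma\left[(d+1)^2+2(d+1)\right],
\]
so $\gamma=\kappa$.
\end{proof}

% ---------------------------------------------------------
\subsection{The coefficient of determination}
% ---------------------------------------------------------
Let $e_\cS$ be the population residual, that is, $Y$ minus its orthogonal projection on the span of $\{X_j:j\in\cS\}$.
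It is a linear form, and $e_\emptyset=Y$.
Define
\[
u_\cS=\ip{e_\cS}{e_\cS}=\ip{Y}{e_\cS},\qquad
\rho^2_\cS=1-u_\cS,\qquad
\psi_\cS=u_\cS Y^2-e_\cS^2 .
\]
The variable $\psi_\cS$ has mean $0$ and finite variance.
An extra subscript $i$ denotes evaluation at the observation $\bm{Z}_i$.

The second lemma identifies $\psi_\cS$ as the influence function of $R^2_\cS(\cZ_n)$.
It is a least squares counterpart of \cite[Thm.~1]{WGSC}, and it does not use ellipticity.

\begin{lem}\label{lem:R2}
We have $Q_\emptyset/n\to1$ in probability.
For each $\cS\subseteq[d]$, the normalized error $\lambda(\cS)=n^{1/2}(R^2_\cS(\cZ_n)-\rho^2_\cS)$ satisfies
\begin{equation}\label{eq:linear}
\lambda(\cS)=\frac{n}{Q_\emptyset}\left[n^{-1/2}\sum_{i=1}^n\psi_{\cS,i}+O_p(n^{-1/2})\right].
\end{equation}
\end{lem}

\begin{proof}
Let $\bD$ be the design matrix of the intercept and the covariates in $\cS$, and let $\bm{e}=(e_{\cS,i})_{i=1}^n$.
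The response vector differs from $\bm{e}$ by an element of the column space of $\bD$, so both lie at squared distance $Q_\cS$ from that space.
By Pythagoras' theorem,
\[
Q_\cS=\|\bm{e}\|^2-\left(n^{-1/2}\bD^\top\bm{e}\right)^\top\left(n^{-1}\bD^\top\bD\right)^{-1}\left(n^{-1/2}\bD^\top\bm{e}\right).
\]
The matrix $n^{-1}\bD^\top\bD$ has a nonsingular limit, by the law of large numbers.
The vector $n^{-1/2}\bD^\top\bm{e}$ is $O_p(1)$ by the CLT, since $e_\cS$ is orthogonal to $1$ and to each $X_j$ with $j\in\cS$.
Hence
\[
Q_\cS=\sum_{i=1}^n e_{\cS,i}^2+O_p(1).
\]
The case $\cS=\emptyset$ gives $Q_\emptyset/n\to1$.
The two cases together give $u_\cS Q_\emptyset-Q_\cS=\sum_i\psi_{\cS,i}+O_p(1)$, and $\lambda(\cS)=n^{1/2}(u_\cS Q_\emptyset-Q_\cS)/Q_\emptyset$ by \eqref{eq:R2}.
\end{proof}

\begin{rem}
The ratios and inverses above exist whenever the sample covariance matrix is nonsingular.
This event has probability tending to $1$, so the statistics may be defined arbitrarily outside it.
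\end{rem}

% ---------------------------------------------------------
\subsection{The Shapley values}
% ---------------------------------------------------------
Let $v_j$ be the sum \eqref{eq:shapley} with each $R^2_\cS(\cZ_n)$ replaced by $\rho^2_\cS$, and put $\xi_j=n^{1/2}(V_j(\cZ_n)-v_j)$.
By Lemma~\ref{lem:R2}, $\rho^2_\cS$ and $v_j$ are the probability limits of their sample versions, which is how \cite{FSN} defines them.
We write $\acov$ for a covariance in the limiting distribution, and we allow normal distributions to be degenerate.

\begin{thm}\label{thm:main}
Let $\cZ_n$ be an IID sample from a distribution with finite fourth moments and a nonsingular covariance matrix.
Then the $\lambda(\cS)$ and the $\xi_j$ converge jointly to a normal distribution with mean $0$.
The covariances $\Gamma(\cS,\cT)=\acov(\lambda(\cS),\lambda(\cT))$ equal $\E[\psi_\cS\psi_\cT]$, and
\[
\acov(\xi_j,\xi_k)=a_{jk}+b_{jk}-c_{jk}-d_{jk},
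\]
where, with all sums over $\cS\subseteq\cS_j$ and $\cT\subseteq\cS_k$,
\begin{align*}
a_{jk}&=\sum\omega(\cS)\omega(\cT)\,\Gamma(\{j\}\cup\cS,\{k\}\cup\cT),\\
b_{jk}&=\sum\omega(\cS)\omega(\cT)\,\Gamma(\cS,\cT),\\
c_{jk}&=\sum\omega(\cS)\omega(\cT)\,\Gamma(\cS,\{k\}\cup\cT),\\
d_{jk}&=\sum\omega(\cS)\omega(\cT)\,\Gamma(\{j\}\cup\cS,\cT).
\end{align*}
If the distribution is also elliptical or pseudo-elliptical, then
\begin{equation}\label{eq:Gamma}
\Gamma(\cS,\cT)=2\kappa\left[\ip{e_\cS}{e_\cT}^2+u_\cS u_\cT(1-u_\cS-u_\cT)\right].
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:linear}, the multivariate CLT and Slutsky's theorem, the vector $(\lambda(\cS))_{\cS\subseteq[d]}$ has a centered normal limit with covariances $\E[\psi_\cS\psi_\cT]$.
Each
\[
\xi_j=\sum_{\cS\subseteq\cS_j}\omega(\cS)\left[\lambda(\{j\}\cup\cS)-\lambda(\cS)\right]
\]
is a fixed linear function of this vector.
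Joint normality follows, and bilinearity of the covariance gives the four sums.
In the elliptical and pseudo-elliptical cases, Lemma~\ref{lem:moments} yields
\begin{align*}
\E[\psi_\cS\psi_\cT]
&=u_\cS u_\cT\E[Y^4]-u_\cS\E[Y^2e_\cT^2]-u_\cT\E[Y^2e_\cS^2]+\E[e_\cS^2e_\cT^2]\\
&=\kappa\big[3u_\cS u_\cT-u_\cS(u_\cT+2u_\cT^2)-u_\cT(u_\cS+2u_\cS^2)\\
&\qquad\ +u_\cS u_\cT+2\ip{e_\cS}{e_\cT}^2\big],
\end{align*}
which is \eqref{eq:Gamma}.
\end{proof}

\begin{rem}
The elliptical case is Theorem~1 of \cite{FSN}, and the other two cases are the extensions indicated in Remarks~1 and~2 of that article.
Setting $\cT=\cS$ in \eqref{eq:Gamma} recovers the classical variance $4\kappa\rho^2_\cS(1-\rho^2_\cS)^2$ (cf.\ \cite{Muirhead}).
\end{rem}

% ---------------------------------------------------------
\section{Other forms of the covariance}\label{sec:forms}
% ---------------------------------------------------------
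The proof above does not depend on this section.
The moment and nonsingularity assumptions of Section~\ref{sec:main} remain in force.

% ---------------------------------------------------------
\subsection{The determinantal form}
% ---------------------------------------------------------
In \cite{FSN}, the number $\Gamma(\cS,\cT)$ is specified in three stages.
Let $\bR(\cU)$ be the submatrix of $\bR$ indexed by $\cU$, let $\Delta_\cU$ be its determinant, and let $r_\cU(g,h)$ be the entries of $\Delta_\cU\bR(\cU)^{-1}$.
With $\cS^+=\{0\}\cup\cS$, the stages are
\begin{align*}
G(gh,jk)&=\kappa\big[\rho_{gj}\rho_{hk}+\rho_{gk}\rho_{hj}
+\tfrac12\rho_{gh}\rho_{jk}(\rho_{gj}^2+\rho_{hj}^2+\rho_{gk}^2+\rho_{hk}^2)\\
&\qquad-\rho_{gh}(\rho_{gj}\rho_{gk}+\rho_{hj}\rho_{hk})-\rho_{jk}(\rho_{gj}\rho_{hj}+\rho_{gk}\rho_{hk})\big],\\
H(\cU,\cV)&=\sum_{g,h\in\cU}\sum_{j,k\in\cV}r_\cU(g,h)\,r_\cV(j,k)\,G(gh,jk),\\
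F(\cS,\cT)&=\frac{H(\cS^+,\cT^+)}{\Delta_\cS\Delta_\cT}
+\frac{\Delta_{\cS^+}\Delta_{\cT^+}H(\cS,\cT)}{\Delta_\cS^2\Delta_\cT^2}\\
&\qquad-\frac{\Delta_{\cS^+}H(\cS,\cT^+)}{\Delta_\cS^2\Delta_\cT}
-\frac{\Delta_{\cT^+}H(\cS^+,\cT)}{\Delta_\cS\Delta_\cT^2}.
\end{align*}
A limiting distribution is unique, so the results of \cite{FSN} force $F=\Gamma$.
The next calculation confirms this without appeal to those results.

\begin{prop}\label{prop:det}
If $\bm{Z}$ is elliptical or pseudo-elliptical, then $F(\cS,\cT)=\Gamma(\cS,\cT)$ for all nonempty $\cS,\cT\subseteq[d]$.
\end{prop}

\begin{proof}
Put $\chi_{gh}=Z_gZ_h-\rho_{gh}(Z_g^2+Z_h^2)/2$, and expand $\E[\chi_{gh}\chi_{jk}]$ by \eqref{eq:four}.
The first pairing in \eqref{eq:four} contributes $\kappa\,\E[\chi_{gh}]\E[\chi_{jk}]=0$ in total, and the other two contribute $G(gh,jk)$.
Thus $H(\cU,\cV)=\E[\eta_\cU\eta_\cV]$, where
\[
\eta_\cU=\sum_{g,h\in\cU}r_\cU(g,h)\chi_{gh}=\Delta_\cU\Big(q_\cU-\sum_{g\in\cU}Z_g^2\Big),
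\qquad q_\cU=\bm{Z}_\cU^\top\bR(\cU)^{-1}\bm{Z}_\cU .
\]
Here $\bm{Z}_\cU=(Z_g)_{g\in\cU}$, and we used $\sum_{h\in\cU}r_\cU(g,h)\rho_{gh}=\Delta_\cU$.

The variable $q_\cU$ is the sum of the squares of any orthonormal basis of the span of $\{Z_g:g\in\cU\}$.
Hence $q_{\cS^+}=q_\cS+e_\cS^2/u_\cS$.
Also $\Delta_{\cS^+}=u_\cS\Delta_\cS$, by the Gram determinant identity behind \eqref{eq:R2}.
It follows that
\[
\frac{\Delta_{\cS^+}\eta_\cS}{\Delta_\cS^2}-\frac{\eta_{\cS^+}}{\Delta_\cS}
=u_\cS\left(q_\cS-q_{\cS^+}+Y^2\right)=\psi_\cS .
\]
Multiply this by the same identity for $\cT$, and take expectations.
\end{proof}

% ---------------------------------------------------------
\subsection{The trace form}
% ---------------------------------------------------------
Write $e_\cS=\bm{\theta}_\cS^\top\bm{Z}$, and define
\[
\bM_j=\sum_{\cS\subseteq\cS_j}\omega(\cS)\left(\bm{\theta}_\cS\bm{\theta}_\cS^\top-\bm{\theta}_{\{j\}\cup\cS}\bm{\theta}_{\{j\}\cup\cS}^\top\right)-v_j\,\bm{\theta}_\emptyset\bm{\theta}_\emptyset^\top .
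\]

\begin{prop}\label{prop:trace}
If $\bm{Z}$ is elliptical or pseudo-elliptical, then
\[
\acov(\xi_j,\xi_k)=2\kappa\tr(\bM_j\bR\bM_k\bR),
\]
and $\acov(\xi_j,\xi_j)=0$ if and only if $v_j=0$.
\end{prop}

\begin{proof}
By construction, $\bm{Z}^\top\bM_j\bm{Z}=\sum_{\cS\subseteq\cS_j}\omega(\cS)(\psi_{\{j\}\cup\cS}-\psi_\cS)$.
Taking expectations gives $\tr(\bM_j\bR)=0$, and Theorem~\ref{thm:main} gives $\acov(\xi_j,\xi_k)=\E[(\bm{Z}^\top\bM_j\bm{Z})(\bm{Z}^\top\bM_k\bm{Z})]$.
The identity
\[
\E\left[(\bm{Z}^\top\bM\bm{Z})(\bm{Z}^\top\bN\bm{Z})\right]
=\kappa\left[\tr(\bM\bR)\tr(\bN\bR)+2\tr(\bM\bR\bN\bR)\right]
\]
holds for $\bM=\bm{a}\bm{a}^\top$ and $\bN=\bm{b}\bm{b}^\top$ by \eqref{eq:four}, and so for all symmetric matrices by bilinearity.
This proves the formula.

In particular, $\acov(\xi_j,\xi_j)$ is $2\kappa$ times the squared Frobenius norm of $\bR^{1/2}\bM_j\bR^{1/2}$, and so it vanishes exactly when $\bM_j=\mathbf{0}$.
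Every $e_\cS$ has coefficient $1$ on $Y$, so the $(0,0)$ entry of $\bM_j$ is $-v_j$.
Thus $\bM_j=\mathbf{0}$ implies $v_j=0$.
Conversely, $v_j=\sum_{\cS\subseteq\cS_j}\omega(\cS)\,\E[(e_\cS-e_{\{j\}\cup\cS})^2]$ by Pythagoras' theorem.
If $v_j=0$, then $\bm{\theta}_\cS=\bm{\theta}_{\{j\}\cup\cS}$ for every $\cS\subseteq\cS_j$, and so $\bM_j=\mathbf{0}$.
\end{proof}

\begin{rem}
Each $\bM_j$ is a sum over $2^{d-1}$ subsets, whereas each of the four sums in Theorem~\ref{thm:main} has $4^{d-1}$ terms.
The vanishing of the variance at a null Shapley value was noted, in a general setting, in \cite{WF}.
Proposition~\ref{prop:trace} shows that, for elliptical and pseudo-elliptical data, this is the only case in which the limit of $\xi_j$ is degenerate.
\end{rem}

% ---------------------------------------------------------
\section{Discussion}\label{sec:discussion}
% ---------------------------------------------------------
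Section~\ref{sec:main} derives the theorem of \cite{FSN} from two elementary facts.
A residual sum of squares differs from the sum of the squared population residuals by $O_p(1)$, and all nonzero linear forms of an elliptical or pseudo-elliptical vector have the same kurtosis.
The first fact gives the normal limit, and the second evaluates its covariance.
Neither fact is new, nor is the influence function of $R^2$.
Our contribution is the short derivation from them, together with the covariance formulas that it produces.

Relative to \cite{FSN}, the proof removes the quoted limit theorem for correlations, the derivative of the determinant and all three uses of the delta method.
It also replaces the three-stage expression $F$ by \eqref{eq:Gamma}.
Relative to the composite approach of \cite{SB} and \cite{AG}, it removes the limit theorem for correlations and its covariance formula $G$.
It further needs no separate treatment of subsets with $\rho^2_\cS=0$, for which the population composite vanishes and its correlation with $Y$ is undefined.
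Relative to \cite{WGSC} and \cite{WF}, one exact identity takes the place of a general expansion and its regularity conditions, although those works cover far more than least squares.

The Shapley weights enter the proof of Theorem~\ref{thm:main} only through linearity.
Under the same assumptions, the argument therefore gives the joint normal limit of any fixed linear combinations of the $R^2_\cS(\cZ_n)$, such as the commonality components of \cite{HO} and the Owen values of \cite{HS}.

\end{document}
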